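\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fib}{fib}
\DeclareMathOperator{\stat}{stat}
\title{Gluing fiber embeddings with optimal loss\\ via bounded-degree hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{fiber space of embeddings} factors each slice of a tensor separately, so that every context gets its own embedding of the vocabulary. We determine what this freedom is worth in squared Frobenius loss. For every symmetric tensor of order $k\ge3$, the best $d$-dimensional fiber space is matched within a factor $k+\delta$ by the co-occurrence tensor of a single weighted hypergraph, with real incidences, whose maximum degree does not depend on the number of nodes. No factor below $k$ works. If a small additive error is allowed, the degree is quasi-polynomial in $d$, and for $k=3$ polynomially many parameters per node achieve a constant factor.
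\end{abstract}

A static embedding gives each word one vector, while a contextual embedding lets the vector depend on the surroundings. The note \cite{Bischof} computes the higher order co-occurrence tensor of a hypergraph from face-splitting powers of its incidence matrix. It then builds contextual embeddings by fitting a low rank factorization to each slice. For $n$ words and order three, this fiber space has $2n^2d$ parameters, and nothing in its definition relates one fiber to another. How much better can it fit the data than a static model?

All slices of a co-occurrence tensor have low rank if every node lies in few edges. In that case the columns of the incidence matrix form a sparse static embedding. We prove that such embeddings compete with every fiber space, on every tensor. Write $\fib_d(T)$ for the least loss of a $d$-dimensional fiber space, and $\stat_\Delta(T)$ for the least loss of a hypergraph of maximum degree $\Delta$. Then
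\[
\fib_\Delta(T)\ \le\ \stat_\Delta(T)\ \le\ (k+\delta)\,\fib_d(T),\qquad \Delta=\Delta(k,d,\delta).
\]
We assume nothing about the size, density, conditioning or noise of the symmetric tensor $T$.

Section 1 states the result for general tensors. Section 2 proves it with a large constant in place of $k+\delta$. Section 3 obtains the right constant with an additive error, and then combines the two estimates. Section 4 returns to embeddings and discusses earlier work. Appendix A has small examples, including one that forces the factor $k$.

\section*{Acknowledgements}

The proofs borrow several standard ideas: double sampling \cite{HW}, correlated sampling \cite{KT}, ball growing \cite{Awerbuch}, Maurey's sampling argument \cite{Pisier}, and the energy increment of \cite{FK}. The lists in Lemma \ref{dictionary} were suggested by the extraction of common information from three variables that are nearly conditionally independent \cite{MMRV,Rom}.

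\section{Slices and degrees}

Fix $k\ge3$ and disjoint finite sets $X_1,\dots,X_k$ of \emph{nodes}. A tensor is a real function on $X_1\times\dots\times X_k$. Fibers and single-mode unfoldings are as in \cite{KB}. The norm $\|\cdot\|$ is Euclidean or Frobenius. Projectors are orthogonal, and $P^\perp=I-P$.

\begin{definition}
The \emph{slice} $T|_u$ at $u\in X_a$ is the tensor of order $k-1$ obtained by fixing $x_a=u$. We say $T$ has \emph{fiber dimension at most $d$ in mode $a$} if, for every $u\in X_a$, each unfolding of $T|_u$ has rank at most $d$. Equivalently, each of these slices lies in a tensor product of spaces of dimension at most $d$, which may depend on $u$.
\end{definition}

\begin{definition}
An \emph{elementary} tensor $v_1\otimes\dots\otimes v_k$ \emph{contains} the node $u\in X_a$ if $v_a(u)\ne0$. A tensor has \emph{degree at most $\Delta$} if it is a sum of elementary tensors with each node contained in at most $\Delta$ of them. Put
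\[
\err_\Delta(T)=\inf\{\|T-B\|^2: B\text{ has degree at most }\Delta\}.
\]
\end{definition}

Degree and fiber dimension are subadditive. A tensor of degree at most $\Delta$ has fiber dimension at most $\Delta$ in every mode.

\begin{theorem}\label{main}
Let $d\ge1$ and $0<\delta<1$. Let $T,T_1,\dots,T_k$ be tensors such that $T_a$ has fiber dimension at most $d$ in mode $a$, and put $\varepsilon^2=\sum_a\|T-T_a\|^2$.
\begin{enumerate}
\item[(i)] We have $\err_\Delta(T)\le(1+\delta)\varepsilon^2$, where $\Delta$ depends only on $k,d,\delta$.
\end{enumerate}
If all $k+1$ tensors have norm at most $1$, then also:
\begin{enumerate}
\item[(ii)] $\err_\Delta(T)\le\varepsilon^2+\delta$, where $\log\Delta\le C(\log 3d)^C$ and $C=C(k,\delta)$;
\item[(iii)] $\err_\Delta(T)\le\varepsilon^2+\|T-T_1\|^2+\delta$, where $\log\Delta=O_k\big(\delta^{-2}\log^2(2d/\delta)\big)$.
\end{enumerate}
\end{theorem}

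The next two sections keep this notation. For $u\in X_a$ with $a\ge2$, let $W_u\subseteq\R^{X_1}$ be the span of the mode-$1$ fibers of $T_a|_u$. Let $Q_u$ be its projector, which has rank at most $d$.

\section{Nets and atoms}

We begin by replacing a random subspace with a fixed one, at a multiplicative cost in distance.

\begin{lemma}\label{net}
For $m\ge1$ and $0<\gamma<1$ there is an $N$ with the following property. Let $W$ be a finitely supported random subspace, of dimension at most $m$, of a Euclidean space. Then some sum $W^*$ of at most $N$ values of $W$ satisfies
\[
\Pr\big[\dist(v,W^*)\le3\dist(v,W)\text{ for all }v\in P\big]\ge1-\gamma
\]
for every subspace $P$ of dimension at most $m$.
\end{lemma}

\begin{proof}
Suppose that no sum works. Draw independent copies $W_1,\dots,W_{2N}$, put $W^*=W_1+\dots+W_N$, and choose a $P$ for which $W^*$ fails. Write $P=A\R^m$ and $q(t)=\dist(At,W^*)^2$. Then $q(t)\le\dist(At,W_i)^2$ for all $t$ and all $i\le N$. Take $N\ge8/\gamma$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $\gamma N/2$ indices $i>N$ such that $q(t)>9\dist(At,W_i)^2$ for some $t$.

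Let $G$ be an independent matrix with $p$ rows and independent $\mathcal N(0,1/p)$ entries. On a fixed subspace of dimension at most $2m$, its singular values lie within $(\sqrt{2m}+s)/\sqrt p$ of $1$, except with probability $2e^{-s^2/2}$ \cite{DS}. So for some $p=O(m+\log N)$, with probability at least $1/2$,
\[
\tfrac12\|v\|\le\|Gv\|\le\tfrac32\|v\|\quad\text{on all $2N$ spaces }P+W_i .
\]
For a $p\times m$ matrix $A'$ and a quadratic form $q'$ on $\R^m$, put
\[
J(A',q')=\{i: q'(t)>4\dist(A't,GW_i)^2\text{ for some }t\}.
\]
The choice $(GA,q)$ shows that, with probability at least $1/4$, one of these sets has at least $\gamma N/2$ elements, all greater than $N$.

For fixed $G$ and $W_i$, membership of $i$ is decided by the signs of the principal minors of an $m\times m$ matrix. These are polynomials of degree at most $2m$ in at most $pm+m^2$ variables. Any $s$ real polynomials of degree at most $e$ in $n$ variables have at most $(O(se))^n$ sign patterns \cite{Warren,PR}. Hence there are $\exp(O_m(\log^2N))$ possible sets $J$. Shuffling the $W_i$ preserves their joint law, and moves a given set $J$ into the second half with probability at most $2^{-|J|}$. Thus $1/4\le\exp(O_m(\log^2N))\,2^{-\gamma N/2}$, which is false for large $N$.
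\end{proof}

In the rest of this section, \emph{bounded} and $O(\cdot)$ allow dependence on $k$ and $d$ only. We work with $X\times Y$ matrices, where $X=X_1$ and $Y=X_2\times\dots\times X_{k-1}$. For $x\in X$, let $W_x\subseteq\R^Y$ be the span of the vectors $T_1(x,\cdot,z)$, $z\in X_k$. Its dimension is at most $d$.

\begin{definition}
Row $x$ carries one \emph{constraint}, with space $W_x$. Column $(x_2,\dots,x_{k-1})$ carries $k-2$ constraints, with spaces $W_{x_2},\dots,W_{x_{k-1}}$. For a constraint $j$, write $W_j$ for its space and $M[j]$ for the corresponding row or column of $M$. The \emph{defect} is the seminorm
\[
\mathcal E(M)=\Big(\sum_j\dist(M[j],W_j)^2\Big)^{1/2}\le k\|M\|.
\]
A \emph{summand} of $M$ is a matrix $R\neq0$ with $\rank R+\rank(M-R)=\rank M$. The row spaces of $R$ and $M-R$ then lie in $\row M$. A subspace is \emph{near} $V$ if it contains a unit vector within $1/10$ of $V$.
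\end{definition}

The next lemma says that a rough guess at one direction of $M$ locates a summand of $M$ up to the noise level, however large $M$ is.

\begin{lemma}\label{rigid}
There is a bounded $C$ with the following property. Given $U_0\subseteq\R^X$ and $V_0\subseteq\R^Y$ of dimension at most $d$, one can add at most $C$ constraint spaces to each, obtaining $U$ and $V$, so that the following holds for every $M$. Suppose that $\rank M\le d$, that $\mathcal E(M)\le1$, and that all nonzero singular values of $M$ are at least $C$. If $\col M$ is near $U_0$ or $\row M$ is near $V_0$, then $M$ has a summand $R$ with
\[
\mathcal E(R)\le C,\qquad \dist(R,U\otimes V)\le C.
\]
\end{lemma}

\begin{proof}
\emph{The spaces.} Given $U_t,V_t$ of bounded dimension, choose an $\mathcal E$-orthonormal basis $(R_i)$ of $U_t\otimes V_t$ modulo the null space of $\mathcal E$. Give constraint $j$ the weight
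\[
\pi_j=\ell_j+\sum_i\dist(R_i[j],W_j)^2 .
\]
Here $\ell_j$ is the diagonal entry, at the row of $j$, of the projector onto $U_t$. For a column constraint we use $V_t$ instead. The total weight is bounded, and Cauchy--Schwarz gives
\begin{equation}\label{dominate}
\dist(R[j],W_j)^2\le\pi_j\,\mathcal E(R)^2\qquad(R\in U_t\otimes V_t).
\end{equation}
Apply Lemma \ref{net} to the spaces $W_j+V_t$ of the row constraints, drawn in proportion to $\pi_j$, and add the result to $V_t$ to get $V_{t+1}$. If these weights all vanish, keep $V_t$. The column constraints give $U_{t+1}$ in the same way. We choose $\gamma$ so that, for every $M$ of rank at most $d$, all constraints outside a set of weight $1/100$ are \emph{$t$-good}. For a row constraint this means
\begin{equation}\label{good}
\dist(v,V_{t+1})\le3\dist(v,W_j+V_t)\quad\text{for all }v\in\row M,
\end{equation}
and the condition for columns is symmetric. Put $U=U_{4d+2}$ and $V=V_{4d+2}$. These spaces do not depend on $M$.

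\emph{A stable stage.} Now fix $M$. Let $\mathcal B_t\subseteq\row M$ be spanned by the eigenvectors, with eigenvalue at most $10^{2t}$, of the form $\beta\mapsto\dist(M\beta,U_t)^2$ on $\row M$. Define $\mathcal A_t\subseteq\col M$ likewise from $\alpha\mapsto\dist(M^T\alpha,V_t)^2$. Their dimensions are nondecreasing and at most $d$. So for some $t\le4d$, neither dimension changes between $t$ and $t+2$. Put $\mathcal A=\mathcal A_t$ and $\mathcal B=\mathcal B_t$. Unit vectors of $\mathcal B$ lie within $1/100$ of $\mathcal B_{t+2}$. The converse also holds, because the dimensions agree. We claim that
\begin{equation}\label{stable}
v\in\row M,\quad\|v\|=1,\quad\dist(v,V_{t+1})\le\tfrac1{10}\quad\Longrightarrow\quad\dist(v,\mathcal B)\le\tfrac14,
\end{equation}
and symmetrically for $\col M$, $U_{t+1}$ and $\mathcal A$.

To see this, project $v$ onto $V_{t+1}$. Then set to zero the coordinates whose columns have no $(t+1)$-good constraint. The result $\beta$ has $\|\beta\|\le1$, and $\|\beta-v\|\le1/5$ since $\pi_j\ge\ell_j$. Choose a good constraint $j(y)$ on each remaining column $y$. Then
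\[
\dist(M\beta,U_{t+2})\le3\sum_y|\beta(y)|\dist(M[j(y)],W_{j(y)})\le3 .
\]
Projecting $\beta$ onto $\row M$ preserves these three bounds and puts it within $3/100$ of $\mathcal B_{t+2}$. As $\frac15+\frac3{100}+\frac1{100}<\frac14$, the claim follows.

\emph{The summand.} Take $C\ge10^{4d+1}$. A unit vector $\alpha\in\mathcal A$ has $\|M^T\alpha\|\ge C$ and $\dist(M^T\alpha,V_t)\le10^t$. By \eqref{stable}, all unit vectors of $M^T\mathcal A$ lie within $1/4$ of $\mathcal B$. Likewise those of $M\mathcal B$ lie within $1/4$ of $\mathcal A$. Therefore $\dim\mathcal A=\dim\mathcal B$. This dimension is positive, by \eqref{stable} and the nearness hypothesis.

Let the columns of $\mathbf A,\mathbf B$ be orthonormal bases of $\mathcal A,\mathcal B$, and put $H=\mathbf A^TM\mathbf B$. The two angle bounds show that $H$ is invertible, and that $M\mathbf BH^{-1}$ and $H^{-1}\mathbf A^TM$ have operator norm at most $2$. By the Schur complement rank formula,
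\[
R=M\mathbf B\,H^{-1}\mathbf A^TM
\]
is a summand of $M$. The matrices $M\mathbf B$ and $M^T\mathbf A$ are within $10^t\sqrt d$ of matrices with columns in $U_t$ and $V_t$, respectively. So the projection $\bar R$ of $R$ onto $U_t\otimes V_t$ satisfies $\|R-\bar R\|\le4\cdot10^t\sqrt d$.

\emph{Its defect.} Put $M'=M-R$ and $e_j=\dist(M[j],W_j)+\|(R-\bar R)[j]\|$, so that $\sum_je_j^2$ is bounded. The rows of $M'$ lie in $\row M$ and are orthogonal to $\mathcal B$. For a $t$-good row constraint, \eqref{stable} and \eqref{good} give
\[
\|M'[j]\|\le10\dist(M'[j],V_{t+1})\le30\dist(M'[j],W_j+V_t)\le30e_j .
\]
Hence $\dist(\bar R[j],W_j)\le31e_j$. The same holds for $t$-good column constraints. By \eqref{dominate}, all other constraints contribute at most $\mathcal E(\bar R)^2/100$ to $\mathcal E(\bar R)^2$. Thus $\mathcal E(\bar R)$ is bounded, and so is $\mathcal E(R)$. None of these bounds involves $C$, which we may therefore take to exceed them.
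\end{proof}

\begin{lemma}\label{crude}
For some bounded $\Delta$ we have $\err_\Delta(T)=O(\varepsilon^2)$.
\end{lemma}

\begin{proof}
For $z\in X_k$, regard $M_z=T_k|_z$ as an $X\times Y$ matrix. It has rank at most $d$, and
\[
\sum_z\mathcal E(M_z)^2\le\sum_{a<k}\|T_k-T_a\|^2\le2k\varepsilon^2 .
\]
Choose numbers $e_z>\mathcal E(M_z)$, and take $C$ from Lemma \ref{rigid}.

\emph{Atoms.} Starting from $(M_z,e_z)$, apply the following rules to pairs $(M,e)$ for as long as possible, dropping zero matrices.
\begin{itemize}
\item If $M$ has a nonzero singular value below $1000Ce$, delete that singular component and multiply $e$ by $1+1000kC$.
\item If $M$ has a summand $R\ne M$ with $\mathcal E(R)\le Ce$, replace the pair by $(R,(C+1)e)$ and $(M-R,(C+1)e)$.
\end{itemize}
Both rules lower ranks and preserve $\mathcal E(M)\le e$. At the end $M_z$ is within $O(e_z)$ of a sum of at most $d$ matrices $M$, each with $e=O(e_z)$ and $\row M\subseteq\row M_z$. We call the normalized matrices $M/e$ \emph{atoms}.

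For each atom $M$, pick a unit vector $v(M)\in\row M$. If $M$ meets the nearness hypothesis of Lemma \ref{rigid}, then the summand found there must be $M$ itself. Since $v(M)=M^T\alpha$ with $\|\alpha\|\le1/(1000C)$, we obtain
\begin{equation}\label{atom}
\dist(M,U\otimes V)\le C,\qquad\dist(v(M),V)\le1/1000 .
\end{equation}

\emph{Lists.} Choose a maximal $1/50$-separated set of \emph{centers} among all the vectors $v(M)$. Assign to each atom a center $c(M)$ within $1/50$ of $v(M)$. A node $u\in X_1\cup\dots\cup X_{k-1}$ \emph{lists} $c(M)$ if $\row M$ (for $u\in X_1$) or $\col M$ (otherwise) is near $W_u$.

Every node lists boundedly many centers. We use twice that a $1/50$-separated set of unit vectors, all within $1/1000$ of a space of bounded dimension, has bounded size. First apply \eqref{atom} starting from $W_u$. The vectors $v(M)$ relevant to $u$ are then covered by boundedly many balls of radius $1/50$, so their centers lie within $1/25$ of boundedly many unit vectors $w$. Next apply \eqref{atom} with $V_0=\R w$. It shows that only boundedly many centers lie this close to a given $w$.

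\emph{Assembly.} For a center $c$, let $U_c,V_c$ come from Lemma \ref{rigid} with $U_0=0$ and $V_0=\R c$. Each $W_x$ and each $\row M_z$ lies in a tensor product of $k-2$ spaces of dimension at most $d$. So $U_c\otimes V_c$ lies in the span of boundedly many elementary tensors $E_{ci}$ of order $k-1$. Let $\chi_c$ be the indicator of the entries all of whose nodes list $c$. It is a product of indicators, so each entrywise product $\chi_cE_{ci}$ is elementary.

Let $M$ be an atom with center $c$. Every entry outside the support of $\chi_c$ lies on a constraint with $\|M[j]\|\le10\dist(M[j],W_j)$. Hence $\|M-\chi_cM\|\le10$. By \eqref{atom}, $M$ is within $C+10$ of the span of the $\chi_cE_{ci}$. Collecting coefficients for each $z$ gives
\[
B=\sum_{c,i}(\chi_cE_{ci})\otimes g_{ci},\qquad\|T_k-B\|^2=O\Big(\sum_ze_z^2\Big).
\]
Each $z$ uses at most $d$ centers, and every other node uses only the centers it lists. Thus $B$ has bounded degree. Finally, let $e_z$ decrease to $\mathcal E(M_z)$.
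\end{proof}

\section{Dictionaries and clusters}

Write an entry as $(x,\lambda)$, where $x=x_1$ and $\lambda=(x_2,\dots,x_k)$. Abbreviate $y=x_2$ and $z=x_k$, and write $S(\lambda)\in\R^{X_1}$ for a mode-$1$ fiber of $S$. Throughout, $0<\gamma<1/2$, and implied constants depend only on $k$.

\begin{definition}
A \emph{dictionary of size $D$} consists of:
\begin{itemize}
\item a list $L(u)$ of at most $D$ indices for every node $u$;
\item for each index $h$, a space $V_h\subseteq\R^{X_1}$ of dimension at most $D$, supported on $\{x:h\in L(x)\}$, with projector $\Pi_h$;
\item a partially defined choice $h(\lambda)\in L(x_2)\cap\dots\cap L(x_k)$.
\end{itemize}
Its projector $\Pi$ acts on tensors by $(\Pi S)(\lambda)=\Pi_{h(\lambda)}S(\lambda)$, and by zero where $h(\lambda)$ is undefined.
\end{definition}

\begin{lemma}\label{dictionary}
If $T,T_1,\dots,T_k$ have norm at most $1$, there is a dictionary of size $d^4\gamma^{-13}$ with
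\[
\|\Pi^\perp T\|^2\le\sum_a\|\Pi^\perp(T-T_a)\|^2+4k\gamma .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of entries where $|T_a|\ge\gamma|T|$ for all $a$. Consider the measure $\mu=T^2\mathbf 1_\Omega$, and use the same letter for its marginals. For $u\notin X_1$ put $\ell_u(x)=Q_u(x,x)$. For $x\in X_1$, let $\ell_x(y)$ be the diagonal of the projector onto the span of the mode-$2$ fibers of $T_1|_x$. Each of these functions sums to at most $d$. A vector $v$ in the range of a projector $Q$ has $v(x)^2\le Q(x,x)\|v\|^2$. Therefore
\begin{align}
\mu(x,\lambda)&\le\gamma^{-2}\|T_a(\lambda)\|^2\,\ell_{x_a}(x)\qquad(a\ge2),\label{lev1}\\
\mu(x,y,z)&\le\gamma^{-2}w(x,z)\,\ell_x(y),\label{lev2}
\end{align}
where $w$ is the $(x,z)$-marginal of $T_1^2$. Also write the $(y,z)$-marginal of $T_k^2$ as $m(z)p(y\mid z)$, with $\sum_yp(y\mid z)=1$.

\emph{Lists.} Take independent standard exponential variables $(\xi_h)_{h\in X_1}$. When $\mu(\lambda)>0$, let $h^*(\lambda)$ minimize $\xi_h/\mu(h\mid\lambda)$. The minimizer has law $\mu(\cdot\mid\lambda)$, and the minimum is standard exponential. Put $N=d\gamma^{-5}$. For $u\notin X_1$ let
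\[
L(u)=\{h:\xi_h\le\gamma^{-4}\ell_u(h)\},
\]
replaced by the empty list if it has more than $N$ elements. By Markov's inequality, this replacement has probability at most $\gamma$.

By \eqref{lev1}, we have $h^*(\lambda)\in L(x_a)$ unless the list was replaced, the minimum exceeds $1/\gamma$, or $\mu(\lambda)<\gamma\|T_a(\lambda)\|^2$. Each exception has expected $\mu$-mass at most $\gamma$. Define $h(\lambda)=h^*(\lambda)$ when this index lies in all $k-1$ lists and
\begin{equation}\label{density}
\gamma^3p(y\mid z)\le\ell_{h^*(\lambda)}(y).
\end{equation}
The expected mass on which \eqref{density} fails equals $\mu\{\ell_x(y)<\gamma^3p(y\mid z)\}$, which is at most $\gamma$ by \eqref{lev2}. Fix $\xi$ so that $h(\lambda)$ is undefined on mass at most $(3k-2)\gamma$.

For $x\in X_1$ put
\[
L(x)=\Big\{h:\sum_{y:\,h\in L(y)}\ell_x(y)\ge\gamma^3/N\Big\},\qquad\text{so that}\quad|L(x)|\le dN^2\gamma^{-3}=d^3\gamma^{-13}.
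\]
By \eqref{lev2} and a union bound over $L(z)$, the entries with $L(y)\cap L(z)\not\subseteq L(x)$ have mass at most $\gamma$. Call an entry \emph{covered} if $h(\lambda)$ is defined and lies in $L(x)$. The uncovered entries have $\mu$-mass at most $(3k-1)\gamma$. Outside $\Omega$, some $a$ has $(T-T_a)^2\ge(1-2\gamma)T^2$. Hence
\begin{equation}\label{uncovered}
\sum_{\text{uncovered}}T^2\le\sum_a\sum_{\text{uncovered}}(T-T_a)^2+(3k+1)\gamma .
\end{equation}

\emph{Spaces.} Let $I_h$ be the coordinate projector onto $\{x:h\in L(x)\}$. Put $\bar Q_h=\sum_y\ell_h(y)Q_y$, which has trace at most $d^2$. Let $V_h$ be spanned by the eigenvectors of $I_h\bar Q_hI_h$ with eigenvalue above $\theta=\gamma^5/(Nd)$. Then $\dim V_h\le d^4\gamma^{-10}$. The projector $E_h=I_h-\Pi_h$ satisfies $\|E_h\bar Q_hE_h\|_\op\le\theta$.

Let $E$ act on tensors through $E_{h(\lambda)}$, and by zero where $h(\lambda)$ is undefined. Since $T_2(\lambda)\in W_y$ and $T_k(\lambda)\in W_z$, Cauchy--Schwarz and \eqref{density} give
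\begin{align*}
\langle ET_2,ET_k\rangle^2&\le\sum_\lambda\|T_k(\lambda)\|^2\,\|Q_yE_{h(\lambda)}Q_z\|^2\\
&\le\gamma^{-3}\sum_zm(z)\sum_{h\in L(z)}\tr(Q_zE_h\bar Q_hE_h)\ \le\ \gamma^{-3}Nd\theta=\gamma^2 .
\end{align*}
The identity $\|s-u\|^2+\|s-v\|^2=\|s\|^2+\|s-u-v\|^2-2\langle u,v\rangle$ now yields
\[
\|ET\|^2\le\|E(T-T_2)\|^2+\|E(T-T_k)\|^2+2\gamma .
\]
The projector $\Pi^\perp$ is the orthogonal sum of $E$ and the restriction to uncovered entries. Adding \eqref{uncovered} finishes the proof.
\end{proof}

The choice $h(\lambda)$ depends jointly on $k-1$ nodes, so $\Pi T_1$ need not have small degree. We repair this by merging overlapping dictionary spaces.

\begin{lemma}\label{cluster}
Consider a dictionary of size $D\ge\max(d,2)$, and suppose $\|S\|,\|T_1\|\le1$. There are a projector $\Theta$ on tensors and a tensor $B$ of degree $\exp O(\gamma^{-2}\log^2(D/\gamma))$ such that
\[
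\|\Theta^\perp\Pi S\|\le3\gamma,\qquad\|\Theta T_1-B\|\le3\gamma .
\]
\end{lemma}

\begin{proof}
\emph{Clusters.} Join $h$ and $h'$ when $\|\Pi_h\Pi_{h'}\|_\op>\eta:=\gamma^5/D^4$. The support condition gives $\sum_h\Pi_h\preceq DI$, so $\sum_{h'}\|\Pi_h\Pi_{h'}\|^2\le D^2$. Thus this graph has maximum degree at most $D^2/\eta^2$.

Fix $z$. Give $h\in L(z)$ the weight $\sum\|S(\lambda)\|^2$, summed over $\lambda$ with $x_k=z$ and $h(\lambda)=h$. Discard each index holding at most a $\gamma^2/D$ share of the total weight. In the graph induced on the remaining indices, grow a ball about any index $c$ until the next layer weighs at most $\gamma^2$ times as much as the ball. The radius is then at most $\rho=2\gamma^{-2}\log(D/\gamma^2)$. Remove the ball as a \emph{cluster} $s$ with center $c(s)=c$, discard the next layer, and repeat. Different clusters of $z$ are nonadjacent, and at most a $2\gamma^2$ share of the weight is discarded.

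\emph{The projector.} Put $G_s=\sum_{h\in s}\Pi_h$. Let $P_s$ project onto its eigenvectors of eigenvalue at least $\gamma^2$. Let $J_s$ invert $G_s$ on that space and vanish on the complement. Then
\[
P_s=J_sG_s=G_sJ_s,\qquad\|J_s\|_\op\le\gamma^{-2},\qquad\|P_s^\perp\Pi_h\|_\op\le\gamma\quad(h\in s).
\]
Distinct clusters of $z$ satisfy $\|P_sP_{s'}\|_\op\le\gamma^{-4}D^2\eta=\gamma/D^2$. Put orthonormal bases of their ranges side by side in a matrix $A$. Then $\|A^TA-I\|_\op\le\gamma/D$, so the isometry $A(A^TA)^{-1/2}$ is within $\gamma/D$ of $A$ in operator norm. Its blocks define mutually orthogonal projectors $\hat P_s$ with $\|\hat P_s-P_s\|_\op\le2\gamma/D$.

Let $\chi_c(\lambda)$ indicate that each of $x_2,\dots,x_{k-1}$ lists an index within graph distance $\rho$ of $c$. Let $\Theta$ act on the fiber $\lambda$ by $\sum_s\chi_{c(s)}(\lambda)\hat P_s$, summed over the clusters of $z$. If $h(\lambda)\in s$, then $\chi_{c(s)}(\lambda)=1$ and $\|\hat P_s^\perp\Pi_{h(\lambda)}\|_\op\le2\gamma$. Counting the discarded weight too, we get $\|\Theta^\perp\Pi S\|^2\le6\gamma^2$.

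\emph{The tensor.} Each slice $T_1|_x$ is a sum of at most $D^{k-1}$ orthogonal elementary tensors. By Cauchy--Schwarz, $\Pi_hT_1=\sum_x\Pi_he_x\otimes T_1|_x$ is therefore a sum of elementary tensors whose norms total at most $(D^km_h)^{1/2}$, where
\[
m_h=\sum_{x:\,h\in L(x)}\big\|T_1|_x\big\|^2,\qquad\sum_hm_h\le D .
\]
Sample $r=\lceil D^{k+2}\gamma^{-6}\rceil$ of these terms independently, in proportion to their norms, and form the unbiased average. The variance bound gives a sum $K_h$ of $r$ elementary tensors with $\|\Pi_hT_1-K_h\|^2\le D^km_h/r$. Define
\[
B(\lambda)=\sum_s\chi_{c(s)}(\lambda)\sum_{h\in s}J_sK_h(\lambda).
\]
Each fiber involves at most $D$ indices $h$, so
\[
\|\Theta T_1-B\|\le2\gamma+\gamma^{-2}\Big(D\sum_h\|\Pi_hT_1-K_h\|^2\Big)^{1/2}\le3\gamma .
\]

Finally, $J_s$ depends on $\lambda$ only through $z$, and its range lies in $\sum_{h'\in s}V_{h'}$. Expand in fixed bases of the $V_{h'}$. This writes $B$ as a sum of at most $Dr$ elementary tensors for each triple $(c,h,h')$ with $h,h'$ within distance $\rho$ of $c$. Any node contained in such a term lists an index within distance $\rho$ of $c$. Balls of radius $\rho$ have at most $b=(1+D^2/\eta^2)^\rho$ elements. So the degree is at most $D^2b^3r$, as required.
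\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (iii), apply Lemma \ref{dictionary}, and then Lemma \ref{cluster} with $S=T$. We get $\|\Theta^\perp T\|\le\|\Pi^\perp T\|+3\gamma$, so
\[
\|T-B\|^2\le\|\Theta^\perp T\|^2+\|\Theta(T-T_1)\|^2+O(\gamma)\le\varepsilon^2+\|T-T_1\|^2+O(\gamma).
\]
Take $\gamma$ to be a small multiple of $\delta$.

For (ii), start with $B_0=0$. Suppose $B_j$ has degree at most $\Delta_j$ and $\|T_1-B_j\|\le1$. The tensors $T'=T-B_j$ and $T'_a=T_a-B_j$ have norm at most $3$, and $T_a'$ has fiber dimension at most $d_j=d+\Delta_j$ in mode $a$. Apply both lemmas to them, after rescaling, with $S=T_1'$. We obtain $\Pi$ and $B$ with
\[
\|T_1'-B\|\le\|\Pi^\perp T_1'\|+O(\gamma).
\]
If $\|T_1'-B\|^2\le\|T_1'\|^2-\gamma$, put $B_{j+1}=B_j+B$ and repeat. This can happen at most $1/\gamma$ times. When it fails, the last display gives $\|\Pi T_1'\|^2=O(\gamma)$. Since $T'-T_a'=T-T_a$, Lemma \ref{dictionary} then gives
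\begin{align*}
\|T-B_j\|^2&=\|\Pi^\perp T'\|^2+\|\Pi T'\|^2\\
&\le\sum_a\|\Pi^\perp(T-T_a)\|^2+\|\Pi(T-T_1)\|^2+O(\sqrt\gamma)\ \le\ \varepsilon^2+O(\sqrt\gamma).
\end{align*}
Take $\gamma$ to be a small multiple of $\delta^2$. Each round satisfies $\log3d_{j+1}\le C_0(k,\delta)\log^2 3d_j$, which yields the stated degree.

For (i), the case $\varepsilon=0$ is contained in Lemma \ref{crude}. Otherwise that lemma gives a tensor $B$ of degree at most $C_1=C_1(k,d)$ such that $T-B$ and all the $T_a-B$ have norm at most $C_1\varepsilon$. Divide these tensors by $C_1\varepsilon$ and apply (ii), with $d+C_1$ for $d$ and $\delta/C_1^2$ for $\delta$.
\end{proof}

\section{Hypergraphs and static embeddings}

Now let the $X_a$ be copies of one vocabulary $X$, and let $T$ be symmetric.

\begin{definition}
A \emph{real hypergraph} on $X$ is a real matrix $\mathcal I$, with rows $s_i\in\R^X$, together with weights $w_i\in\R$. Its edges are the supports of the rows, so the \emph{degree} of a node is the number of nonzero entries in its column. Its \emph{co-occurrence tensor} is $\sum_iw_is_i^{\otimes k}$. For binary $\mathcal I$ and unit weights this is the face-splitting tensor of \cite{Bischof}.

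Let $\stat_\Delta(T)$ be the infimum of $\|T-\sum_iw_is_i^{\otimes k}\|^2$ over real hypergraphs of maximum degree at most $\Delta$. Let $\fib_d(T)$ be the minimum of $\|T-T'\|^2$ over tensors $T'$ of fiber dimension at most $d$ in the last mode. For $k=3$ this is the Frobenius objective for the fiber space of \cite{Bischof},
\[
\fib_d(T)=\sum_z\ \min_{\mathbf Y_z\in\R^{X\times d},\ \mathbf Z_z\in\R^{d\times X}}\big\|T|_z-\mathbf Y_z\mathbf Z_z\big\|^2 .
\]
\end{definition}

\begin{theorem}\label{symmetric}
For $k\ge3$, $d\ge1$ and $0<\delta<1$ there is a $\Delta$ such that every symmetric tensor $T$ of order $k$, on any vocabulary, satisfies
\[
\fib_\Delta(T)\le\stat_\Delta(T)\le(k+\delta)\fib_d(T).
\]
For $d\ge2$, no constant below $k$ can replace $k+\delta$. Moreover, $\stat_\Delta(T)\le k\fib_d(T)+\delta\|T\|^2$ with $\Delta$ as in Theorem \ref{main}(ii). With $k+1$ in place of $k$, one can take $\Delta$ as in Theorem \ref{main}(iii).
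\end{theorem}

\begin{proof}
The first inequality holds because degree bounds fiber dimension. A minimizer for $\fib_d(T)$ is a nearest point in a closed cone, so its norm is at most $\|T\|$. Permuting its modes gives $T_1,\dots,T_k$ with $\varepsilon^2=k\fib_d(T)$. Apply Theorem \ref{main}, with $\delta/k$ for $\delta$, and symmetrize the approximating tensor. This does not increase its distance from $T$. The symmetrization of $v_1\otimes\dots\otimes v_k$ is
\[
\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1v_1+\dots+\sigma_kv_k)^{\otimes k},
\]
so we obtain a real hypergraph whose degree is larger by a factor of at most $k2^k$. The lower bound is proved in Appendix A.
\end{proof}

At order three we can also keep the dimension $d$ and make every fiber a linear image of one sparse embedding. The parameter count drops from $2n^2d$ to $n\cdot\mathrm{poly}(d/\delta)$.

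\begin{theorem}\label{glue}
Let $T$ be symmetric of order $3$, and let $0<\delta<1$. For some $D=O(d^8\delta^{-26})$ there are a matrix $\mathcal I$ with at most $D$ nonzero entries per column, and matrices $\mathbf A_z,\mathbf B_z$ with $d$ columns and at most $D$ nonzero rows, such that
\[
\sum_z\big\|T|_z-(\mathcal I^T\mathbf A_z)(\mathbf B_z^T\mathcal I)\big\|^2\le7\fib_d(T)+\delta\|T\|^2 .
\]
\end{theorem}

\begin{proof}
Normalize $\|T\|=1$, choose the $T_a$ as above, and apply Lemma \ref{dictionary} with $\gamma=\delta/24$. Let the rows of $\mathcal I$ be bases of the spaces $V_h$. If $P_z$ projects onto $\sum_{h\in L(z)}V_h$, then
\[
\sum_z\big\|P_z^\perp T|_z\big\|^2\le\|\Pi^\perp T\|^2\le3\fib_d(T)+\delta/2 .
\]
The matrix $M_z=T_3|_z$ has rank at most $d$, so $P_zM_zP_z$ has the required form. By Pythagoras and the symmetry of $T|_z$,
\[
\big\|T|_z-P_zM_zP_z\big\|^2\le2\big\|P_z^\perp T|_z\big\|^2+\big\|T|_z-M_z\big\|^2 .
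\]
Now sum over $z$.
\end{proof}

\begin{remark}
The tensor $T$ may hold counts, transformed counts, or finite multivariate PMI values. Rescaling coordinates preserves both rank and degree, so the theorems also cover losses weighted by a product of positive word frequencies. The edges through a word play the role of the sparse word senses of \cite{Arora}. Here they arise without a generative model of text.
\end{remark}

\begin{remark}
Theorem \ref{main}(i) has the form of the error bound for the truncated higher order SVD \cite{DDV}. In that setting each mode has a single subspace, shared by all slices, and the $k$ projectors commute. Here each node has subspaces of its own.
\end{remark}

\begin{remark}
Tensors whose slices have rank one are described in \cite{Fink,ST}, and cases of higher rank are studied in \cite{CMR}. Notions of tensor rank are compared under a bound on the ranks of slices in \cite{Karam}. By \cite{Briet}, a real $3$-tensor has an unfolding of rank at most $d^2$ if every \emph{linear combination} of its slices in two directions has rank at most $d$. These results concern exact rank and do not bound distances.
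\end{remark}

\begin{remark}
The closest approximate results we know are \cite{CT,GSW}, which build homogeneous partitions of a hypergraph from those of its links. Their error is a fraction of all $n^k$ tuples, so they say nothing about sparse tensors. For $k\ge4$ they need only the links of $k-2$ nodes. Appendix A shows that such a hypothesis is too weak for relative error.
\end{remark}

The degree in Theorem \ref{main}(i) is very large, and we have not tried to reduce it. We do not know whether $\Delta$ can be polynomial in $d$, even with an additive error. The polynomial bound of Theorem \ref{glue} uses a more general model than a hypergraph.

\appendix

\section{Examples}

\emph{The factor $k$.} Take a corpus of $n$ two-word sentences: ``the cat'', ``the dog'', ``the fish'', and so on. Number ``the'' as $0$ and the nouns as $1,\dots,n$. The third order co-occurrence tensor is $T=\sum_i(e_0+e_i)^{\otimes3}$. Each noun has a slice of rank one, and for $n=3$ the remaining slice is
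\[
T|_0=\begin{bmatrix}3&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{bmatrix}.
\]
Deleting the identity block leaves rank two, so $\fib_2(T)\le n$. That block occurs in $T$ three times, on disjoint sets of entries. A hypergraph of degree $\Delta$ has rank at most $\Delta$ on each copy. Hence $\stat_\Delta(T)\ge3(n-\Delta)$, and the ratio is at least $3-o(1)$ as $n\to\infty$.

For general $k$, let $T$ be the indicator of the permutations of the tuples $(0,i,\dots,i)$, $1\le i\le n$. The slice at $i$ involves only the nodes $0$ and $i$, so deleting the slice at $0$ shows $\fib_2(T)\le n$. In each of the $k$ modes, the slice at $0$ restricted to the nouns has an unfolding with $n$ singular values equal to $1$. Thus $\stat_\Delta(T)\ge k(n-\Delta)$. Letting $n\to\infty$ completes the proof of Theorem \ref{symmetric}.

\emph{The degree must exceed the dimension.} On $d$ nodes every tensor has $\fib_d(T)=0$. The co-occurrence tensors of degree $\Delta$ form a semialgebraic set of dimension at most $d\Delta$, and so does their closure. The multiplicative bound of Theorem \ref{symmetric} therefore needs $d\Delta\ge\binom{d+k-1}{k}$, and so $\Delta\ge d^{k-1}/k!$.

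\emph{Matrix slices do not suffice at order four.} For a prime $p\ge5$, let $T$ be the indicator of the four-term arithmetic progressions in $\mathbb Z/p$. Any two coordinates determine the others, so every matrix slice has rank one. However, each one-node slice has an unfolding with $p$ singular values equal to $1$. Hence $\err_\Delta(T)\ge p(p-\Delta)$, while $\|T\|^2=p^2$.

\end{document}
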